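# THE EXACT TAIL CONDITION FOR STRONG POINTWISE CONSISTENCY OF VALUE FUNCTION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a Markov chain with rewards and discount factor $0<\gamma<1$ is estimated from independent copies of one transition $(X,R,X')$, without smoothness assumptions. Consider all distributions for which $X$ and $X'$ have the same law and $R$ is integrable with $P[|R|>t]\le G(t)$, where $G$ is a given tail bound. We prove that an estimate converging almost surely at $P_X$-almost every point for all these distributions exists if and only if $\int_0^\infty G(t)^{1-\gamma}dt<\infty$. Hence a moment of order $q$ suffices exactly when $q>1/(1-\gamma)$, and for $\gamma\ge1/2$ no estimate succeeds under finite variance alone. If only $P_{X'}\le\kappa P_X$ is required, the exponent $1-\gamma$ is replaced by $1/p$, where $\gamma\kappa^{1/p}+1/p=1$. Sufficiency is attained by a semi-recursive partitioning estimate and extends to Q-learning with finitely many actions.

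*Key words and phrases:* Strong universal pointwise consistency, semi-recursive estimation, partitioning estimates, temporal difference learning, Q-learning, maximal inequalities, Lorentz spaces.

## 1. Introduction

Let $(X,R,X')$ describe one transition of a Markov chain with rewards. Here $X$ and $X'$ are the $\mathbb R^d$-valued states before and after the transition, and the real random variable $R$ is the reward. Put $\mu:=P_X$ and fix $0<\gamma<1$. The value function $V$, the expected discounted sum of rewards, solves

$$V(x)=E(R+\gamma V(X')\mid X=x).\tag{1.1}$$

We assume, for some $\kappa\ge1$,

$$P_{X'}\le\kappa\mu,\tag{1.2}$$

$$E|R|^q<\infty\quad\text{for some } q\ge1\text{ with }\gamma^q\kappa<1.\tag{1.3}$$

The right side of (1.1) is then a contraction of $L^q(\mu)$, so $V$ exists and is unique in that space. For $\kappa=1$ the assumptions say that $\mu$ is stationary and $R$ is integrable. Larger $\kappa$ allows off-policy sampling; compare the concentrability conditions of Munos and Szepesvári (2008).

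An estimation sequence $(V_n)$ consists of measurable functions $V_n(x)$ of $x$ and of independent copies $(X_i,R_i,X_i')$, $i\le n$, of the transition. We write $I$ for indicators and "mod $\mu$" for "at $\mu$-almost every point". The sequence is *strongly pointwise consistent* for a distribution if

$$\text{almost surely (a.s.)}\quad V_n(x)\to V(x)\ \text{ mod }\mu .$$

This implies *consistency in probability*, meaning that $V_n(X_0)\to V(X_0)$ in probability when $X_0$ has law $\mu$ and is independent of the data.

In the excluded case $\gamma=0$, $V$ is a regression function. There the condition $E|R|<\infty$ of Kolmogorov's strong law is enough, whatever the distribution. This was shown by Algoet and Györfi (1999) for modified local averaging estimates, by Walk (2001) for semi-recursive and recursive estimates, and by Walk (2008) for nearest neighbor estimates. Our aim is to find the condition that takes its place when $\gamma>0$.

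The semi-recursive partitioning estimate of Walk (2001) carries over to this problem if the response is formed from the current estimate. We define it in the presence of a finite set $\mathcal A$ of actions. Then $X$ is replaced by a state-action pair $Z$ in $\mathcal Z:=\mathbb R^d\times\mathcal A$, we put $\mu:=P_Z$, and (1.1), (1.2) become

$$Q(z)=E\big(R+\gamma\max_aQ(X',a)\mid Z=z\big),\qquad P_{X'}(B)\le\kappa\mu(B\times\{a\})\ \text{ for all } B,a.\tag{1.4}$$

For a single action, $Q=V$.

Let $\mathcal P_0,\mathcal P_1,\dots$ be nested finite Borel partitions of $\mathcal Z$ which generate its Borel $\sigma$-algebra, and let $0=b_0<b_1<\cdots$ be integers. Start with $N_0=Q_0=0$. At step $n$ let $A_n(z)$ be the cell of $\mathcal P_k$ containing $z$, where $k$ is determined by $b_k\le N_{n-1}(z)<b_{k+1}$. With $0/0:=0$, set

$$Y_n:=R_n+\gamma\max_aQ_{n-1}(X_n',a),\qquad N_n(z):=\sum_{i=1}^nI_{A_i(z)}(Z_i),\qquad Q_n(z):=\frac{\sum_{i=1}^nY_iI_{A_i(z)}(Z_i)}{N_n(z)}.\tag{1.5}$$

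By induction the *active cells* $A_n(z)$ form a finite partition, and $N_{n-1}$, $Q_{n-1}$ are constant on each of them. Thus (1.5) is temporal difference learning (Sutton (1988)), or Q-learning (Watkins and Dayan (1992)), with gain $1/N_n$ on a growing table. Splitting by counts, with new cells inheriting count and value, was used by Sinclair *et al.* (2019) for episodic problems with Lipschitz $Q$.

On finite state spaces, almost sure convergence under finite variance is classical (Tsitsiklis (1994)). For finitely many basis functions, Tsitsiklis and Van Roy (1997) proved convergence to a projected solution under second moment conditions, and Cayci and Eryilmaz (2023) treated heavier tails. On continuous state spaces, Ormoneit and Sen (2002), Shah and Xie (2018) and Kara *et al.* (2023) work with bounded rewards and continuity assumptions. We know of no earlier necessary and sufficient tail condition, and of no earlier result in which the discount factor determines the number of moments needed by every estimate.

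We show that the exact condition is $\int_0^\infty P[|R|>t]^{1/p}dt<\infty$, in the sense of Theorem 2.1. Throughout, $p$ is the unique root in $(1,\infty)$ of

$$\gamma\kappa^{1/p}+1/p=1,\tag{1.6}$$

so that $p=1/(1-\gamma)$ for $\kappa=1$. The estimate (1.5), with slowly refined cells, is consistent under this condition (Theorem 2.2). Under a tail bound violating it, every estimate fails for some distribution, even with uniformly distributed $X$ (Theorem 2.3).

The exponent arises as follows. Pointwise control of each step of (1.1) costs one application of Doob's maximal operator, whose norm on $L^q$ is $q/(q-1)$. The resulting series converges if $\gamma\kappa^{1/q}q/(q-1)<1$, that is, if $q>p$. The main work is to show that this loss really occurs at every step, and for every estimate. For this we construct a chain whose states carry staggered clocks.

Several tools are borrowed. The rearrangement bound for martingale maxima is that of Blackwell and Dubins (1963); for divergence of successive conditional expectations see Burkholder (1962). Independent blocks produce divergence almost everywhere in the spirit of Stein (1961). Hiding information in random values on very fine cells goes back to Devroye (1982), and Nobel (1999) used a stagewise construction against a given estimate.

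Section 2 contains the statements and Section 3 the proofs.

## 2. Results

Let $G:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous. Denote by $\mathcal D(\kappa,G)$ the class of distributions of $(X,R,X')$ which satisfy (1.2), (1.3) and $P[|R|>t]\le G(t)$ for all $t\ge0$.

**THEOREM 2.1.** *Let $0<\gamma<1$ and $\kappa\ge1$. An estimation sequence which is strongly pointwise consistent for every distribution in $\mathcal D(\kappa,G)$ exists if and only if*

$$\int_0^\infty G(t)^{1/p}\,dt<\infty.\tag{2.1}$$

**COROLLARY.** *An estimation sequence which is strongly pointwise consistent for all distributions satisfying (1.2), (1.3) and $E|R|^s<\infty$ exists if and only if $s>p$.*

For example, with stationary sampling and $\gamma=0.99$, a finite moment of order $100$ is not enough. The two halves of Theorem 2.1 hold in stronger forms.

**THEOREM 2.2.** *Assume the inequality in (1.4) and $\int_0^\infty P[|R|>t]^{1/p}dt<\infty$. Let $(Q_n)$ be defined by (1.5), where*

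$$\sum_{k\ge1}|\mathcal P_k|\,b_k^{-\beta}<\infty\quad\text{for some }0<\beta<\min\{\gamma,1/2\}.\tag{2.2}$$

*Then (1.3) holds, and a.s. $Q_n(z)\to Q(z)$ mod $\mu$.*

Here $|\mathcal P_k|$ is the number of cells. For instance, for each action cut $[-k,k)^d$ into cubes of side $2^{-k}$, add the complement as one cell, and take $b_k=k!$ for $k\ge1$. This choice works for all $\gamma$, $\kappa$ and all tails covered by the theorem.

**THEOREM 2.3.** *Suppose that (2.1) fails. Let $(V_n)$ be consistent in probability for all members of $\mathcal D(\kappa,G)$ with $X$ uniform on $[0,1]^d$. Then there is such a member, in which $R$ is a nonnegative function of $X$, for which*

$$\text{a.s.}\quad\limsup_nV_n(x)=\infty\ \text{ mod }\mu .$$

Theorem 2.3 rests on a statement involving no data. For a finite partition $\mathcal P$ of the state space, the *aggregated value function* is the function $v$, constant on cells, which solves

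$$v=E\big(R+\gamma v(X')\mid\text{the cell of }X\big).\tag{2.3}$$

It exists and is unique on the cells of positive measure, by contraction in the supremum norm. At $\gamma=0$, part a) below would be Lévy's martingale convergence theorem.

**PROPOSITION.** a) *Under (1.2) and $\int_0^\infty P[|R|>t]^{1/p}dt<\infty$, the aggregated value functions of nested finite partitions generating the Borel $\sigma$-algebra converge to $V$ mod $\mu$.*

b) *Suppose that (2.1) fails. Then there are a probability space $(\Omega,\pi)$, a measurable map $\Phi:\Omega\to\Omega$, nested finite partitions $(\mathcal Q_s)$ into sets of positive measure, and a function $r\ge0$ measurable with respect to $\sigma(\bigcup_s\mathcal Q_s)$, such that*

$$\pi\circ\Phi^{-1}\le\kappa\pi,\qquad\pi[r>t]\le\min\{G(t),t^{-p}\}\quad(t>0),$$

*and the aggregated value functions $v_s=E_\pi(r+\gamma v_s\circ\Phi\mid\mathcal Q_s)$ satisfy $\limsup_sv_s=\infty$ mod $\pi$.*

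*Remark 2.1.* The obstruction concerns pointwise convergence. For $\kappa=1$ there is an estimate with $E\int|V_n-V|\,d\mu\to0$ whenever $E|R|<\infty$ (see the end of Section 3).

*Remark 2.2.* For $\kappa=1$ and $1<s<1/(1-\gamma)$, the negative part of the corollary remains true within the uniformly ergodic chains satisfying $P(X'\in\cdot\mid X)\ge\varepsilon\mu$, for a suitable $\varepsilon=\varepsilon(s,\gamma)>0$ (see the end of Section 3).

*Remark 2.3.* The negative results are about independent one-step transitions. If each observation is a whole stationary trajectory, the discounted return is an integrable response, and Walk (2001) applies. For independent stationary segments of $m$ transitions, Theorem 2.2 applied with $\gamma^m$ gives the sufficient exponent $1-\gamma^m$. We do not prove its necessity for $m>1$, and we make no claim about data from a single trajectory.

## 3. Proofs

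Put $h:=\ln\kappa$. Let $\theta_0,\theta_1,\dots$ be independent standard exponential variables and

$$\Gamma_m:=\theta_0+\dots+\theta_m+mh\qquad(m\ge0).$$

The upper bound in Lemma 3.1 leads to sufficiency, and the lower bound leads to necessity. Lemma 3.2 is the maximal inequality behind Theorem 2.2.

**LEMMA 3.1.** *The measure $\sum_{m\ge0}\gamma^mP_{\Gamma_m}$ has a density $\varphi$ on $[0,\infty)$ with $\kappa^{-1}e^{-s/p}\le\varphi(s)\le e^{-s/p}$.*

PROOF. If $h=0$, then $\varphi(s)=e^{-s}\sum_m(\gamma s)^m/m!=e^{-s/p}$.

Let $h>0$. On $[0,h]$ we have $\varphi(s)=e^{-s}$, and both bounds hold there. Since $\Gamma_{m+1}=\Gamma_m+h+\theta_{m+1}$,

$$e^s\varphi(s)=e^h\varphi(h)+\gamma\kappa\int_0^{s-h}e^y\varphi(y)\,dy\qquad(s\ge h).$$

By (1.6) the function $e^{-s/p}$ satisfies the same equation. Both bounds therefore extend by induction over the intervals $[ih,(i+1)h]$. □

We recall some facts on rearrangements (Bennett and Sharpley (1988), Chapters 2 and 4). For an integrable $f$ on a probability space, let $f^*$ be the decreasing rearrangement of $|f|$, and put

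$$f^\circ(u):=e^u\int_0^{e^{-u}}f^*(t)\,dt=\min_{t\ge0}\{t+e^uE(|f|-t)^+\}\qquad(u\ge0).$$

This is nondecreasing in $u$, monotone in $|f|$ and subadditive in $f$. It is not increased by conditional expectations. The Lorentz norms

$$\|f\|_{p,1}:=\int_0^\infty f^\circ(u)e^{-u/p}du,\qquad\|f\|_{p,\infty}:=\sup_{u\ge0}f^\circ(u)e^{-u/p}$$

respect monotone limits. With constants $C$ depending only on $p$ and $q$,

$$\|I_A\|_{p,1}\le CP(A)^{1/p},\qquad\|f\|_{p,\infty}\le\|f\|_{p,1}\le C\int_0^\infty P[|f|>t]^{1/p}dt,\tag{3.1}$$

$$E|f|^qI_A\le CP(A)^{1-q/p}\|f\|_{p,\infty}^q\qquad(1\le q<p).\tag{3.2}$$

Indeed, (3.1) follows from $I_A^\circ(u)=\min\{1,e^uP(A)\}$ and $|f|=\int_0^\infty I_{[|f|>t]}dt$. Inequality (3.2) follows from $f^*(t)\le\|f\|_{p,\infty}t^{-1/p}$.

On $(\mathcal Z,\mu)$ let $\langle f\rangle_A$ denote the mean of $f$ over $A$, and define

$$Mf(z):=\sup\Big\{\langle|f|\rangle_A:\ z\in A\in\bigcup_k\mathcal P_k,\ \mu(A)>0\Big\},\qquad Tf(z):=E\big(\max_af(X',a)\mid Z=z\big).$$

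Doob's inequality $t\mu[Mf>t]\le\int_{[Mf>t]}|f|\,d\mu$ gives $(Mf)^*(e^{-u})\le f^\circ(u)$. Averaging, we get

$$(Mf)^\circ(u)\le Ef^\circ(u+\theta_0).\tag{3.3}$$

By (1.4), $E\psi(\max_a|f(X',a)|)\le\kappa\int\psi(|f|)\,d\mu$ for every measurable $\psi\ge0$. Taking $\psi(y)=(y-t)^+$ and $\psi(y)=y^q$ yields

$$(T|f|)^\circ(u)\le\big(\max_a|f(X',a)|\big)^\circ(u)\le f^\circ(u+h),\qquad\|T|f|\|_{L^q(\mu)}\le\kappa^{1/q}\|f\|_{L^q(\mu)}.\tag{3.4}$$

Also $|Tf-Tg|\le T|f-g|$.

**LEMMA 3.2.** *Let $F,w,f\ge0$, with $F$ bounded and $F\le w+M(f+\gamma TF)$ mod $\mu$. Then*

$$\|F\|_{p,\infty}\le\|w\|_{p,1}+\frac p{p-1}\|f\|_{p,1}.$$

PROOF. Put $\psi(u):=w^\circ(u)+Ef^\circ(u+\theta_0)$, a nondecreasing function. By (3.3) and (3.4),

$$F^\circ(u)\le\psi(u)+\gamma EF^\circ(u+\theta_0+h).$$

Iterate this inequality. The remainder tends to zero because $F$ is bounded. Monotonicity of $\psi$ and Lemma 3.1 give

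$$F^\circ(u)\le\sum_{m\ge0}\gamma^mE\psi(u+\Gamma_m)\le\int_0^\infty\psi(u+s)e^{-s/p}ds\le e^{u/p}\int_0^\infty\psi(s)e^{-s/p}ds.$$

By Fubini's theorem the last integral is at most $\|w\|_{p,1}+\frac p{p-1}\|f\|_{p,1}$. □

PROOF OF THEOREM 2.2. By (3.1), $\|R\|_{p,1}<\infty$. By (3.2), $R$ has all moments of order less than $p$. Since $\gamma\kappa^{1/p}<1$, this gives (1.3).

Put $r:=E(R\mid Z=\cdot)$ and $q:=1/(1-\beta)$. As $\gamma\le1-1/p$, we have $1<q<\min\{p,2\}$. Constants $C$ depend only on $p,q,\kappa$. Let $\mathcal F_n$ be generated by the first $n$ transitions. There are four steps.

*In the first step* we discard the small counts. Let $\mathcal Z_0$ be the set of points all of whose cells have positive measure. Then $\mu(\mathcal Z_0)=1$. Almost surely every cell of positive measure contains infinitely many $Z_i$. Each $\mathcal P_k$ is finite, so $\min_{\mathcal Z_0}N_n\to\infty$ a.s.

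Fix $k_0\ge1$, to be chosen below. It suffices to prove the assertion, for each $n_0$, on the event $[\min_{\mathcal Z_0}N_{n_0}\ge b_{k_0}]$. We condition on $\mathcal F_{n_0}$ and work on this event. Then $B:=\max_{i\le n_0}\sup_z|Q_i(z)|$ is a finite constant. Put

$$\bar Q_n:=\max_{i\le n}|Q_i|,\qquad y_n:=\|R\|_{p,\infty}+\|\bar Q_n\|_{p,\infty},\qquad e_n:=(Ey_n^q)^{1/q}.$$

Clearly $e_{n_0}<\infty$.

*In the second step* we bound the sampling errors. Let $n>n_0$ and suppose $e_{n-1}<\infty$. For $k\ge k_0$ and $A\in\mathcal P_k$ with $\mu(A)>0$, let $J_i$ be the indicator that $A$ is active at level $k$ in step $i$ and that $Z_i\in A$. Define

$$\Delta_i^A:=Y_i-\langle r+\gamma TQ_{i-1}\rangle_A,\qquad S_j^{k,A}:=\sum_{n_0<i\le j}\frac{J_i\Delta_i^A}{N_{i-1}(A)+1},\qquad\zeta_n^{k,A}:=\max_{n_0\le j\le n}|S_j^{k,A}|.$$

Here $N_{i-1}(A)$ is the common count on $A$ while $A$ is active, and terms with $J_i=0$ are zero. Activity at step $i$ is $\mathcal F_{i-1}$-measurable, so $(S_j^{k,A})_{j\le n}$ is a martingale. By (3.2) and (3.4),

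$$E\big(J_i|\Delta_i^A|^q\mid\mathcal F_{i-1}\big)\le C\mu(A)^{-q/p}\,y_{i-1}^q\,E(J_i\mid\mathcal F_{i-1}).$$

At the steps with $J_i=1$, the denominators are distinct integers exceeding $b_k$. Since $q\le2$, Burkholder's inequality bounds the $q$th moment of the maximum by a constant times the sum of the $q$th moments of the increments. Hence

$$E(\zeta_n^{k,A})^q\le C\mu(A)^{-q/p}\,E\Big[y_{n-1}^q\sum_{j>b_k}j^{-q}\Big]\le C\mu(A)^{-q/p}b_k^{1-q}e_{n-1}^q.$$

Put $\zeta_n:=\sum_{k\ge k_0}\sum_A\zeta_n^{k,A}I_A$. In (3.1) the factor $\mu(A)^{1/p}$ cancels the factor $\mu(A)^{-1/p}$ just obtained. Minkowski's inequality therefore gives

$$\big(E\|\zeta_n\|_{p,1}^q\big)^{1/q}\le Ce_{n-1}\sum_{k\ge k_0}|\mathcal P_k|b_k^{-\beta}.\tag{3.5}$$

*In the third step* we bound the envelope. For $z\in\mathcal Z_0$, write $I_i:=I_{A_i(z)}(Z_i)$ and $N_i:=N_i(z)$. Then

$$Q_n(z)=\frac{N_{n_0}}{N_n}Q_{n_0}(z)+\frac1{N_n}\sum_{n_0<i\le n}I_i\langle r+\gamma TQ_{i-1}\rangle_{A_i(z)}+\frac1{N_n}\sum_{n_0<i\le n}I_i\Delta_i^{A_i(z)}.\tag{3.6}$$

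The partial sums of $\sum_{i>n_0}I_i\Delta_i^{A_i(z)}/N_i$ are the sums of $S_j^{k,A}$ over the cells containing $z$. Up to time $n$ they are bounded by $\zeta_n(z)$. By partial summation, the last term of (3.6) is at most $2\zeta_n(z)$ in absolute value. Consequently

$$\bar Q_n\le B+2\zeta_n+M(|r|+\gamma T\bar Q_n)\quad\text{mod }\mu.$$

The function $\bar Q_n$ takes finitely many values, so Lemma 3.2 applies to each sample path. With (3.5) it yields

$$e_n\le C(B+\|R\|_{p,1})+Ce_{n-1}\sum_{k\ge k_0}|\mathcal P_k|b_k^{-\beta}.$$

By (2.2), choose $k_0$ so that the coefficient of $e_{n-1}$ is at most $1/2$. Induction gives $\sup_ne_n<\infty$. By monotone convergence and (3.5), a.s.

$$\big\|\sup_n|Q_n|\big\|_{p,\infty}<\infty\qquad\text{and}\qquad\sup_n\zeta_n<\infty\ \text{ mod }\mu.\tag{3.7}$$

*In the fourth step* we identify the limit along a sample path satisfying (3.7). Each $S_j^{k,A}$ is eventually constant. By (3.7), the series $\sum_iI_i\Delta_i^{A_i(z)}/N_i$ converges mod $\mu$. Kronecker's lemma shows that the last term of (3.6) tends to zero. So does the first term.

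Choose $1\le q'<p$ with $\gamma\kappa^{1/q'}<1$. By (3.7), the functions $D_l:=\sup_{n\ge l}|Q_n-Q|$ belong to $L^{q'}(\mu)$. They decrease to a limit $D$. Since $Q=r+\gamma TQ$,

$$\big|\langle r+\gamma TQ_{i-1}\rangle_A-\langle Q\rangle_A\big|\le\gamma\langle TD_l\rangle_A\qquad(i>l).$$

Apply the martingale convergence theorem for $(\mathcal P_k)$ to the fixed integrable functions $Q$ and $TD_l$. Averaging in (3.6) then gives $D\le\gamma TD_l$ mod $\mu$ for every $l$. By (3.4) and dominated convergence,

$$\|D\|_{L^{q'}(\mu)}\le\gamma\kappa^{1/q'}\|D\|_{L^{q'}(\mu)}.$$

Thus $D=0$ mod $\mu$. □

PROOF OF THE PROPOSITION. a) Let $v_k$ be the aggregated value functions and $r:=E(R\mid X=\cdot)$. The bounded function $F:=\max_{k\le n}|v_k|$ satisfies $F\le M(|r|+\gamma TF)$. Lemma 3.2 gives $\|\sup_k|v_k|\|_{p,\infty}<\infty$. Put $D_l:=\sup_{k\ge l}|v_k-V|$. Then $|v_k-\langle V\rangle_A|\le\gamma\langle TD_l\rangle_A$ on each cell $A$ of level $k\ge l$, and the fourth step above completes the proof.

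b) By Cauchy condensation, (2.1) also fails for $\min\{G(t),t^{-p}\}$. We replace $G$ by this function. Put

$$\rho(u):=\inf\{t\ge0:G(t)\le e^{-u}\}.$$

This function is finite and nondecreasing, and

$$P[\rho(\theta_0)>t]=G(t),\qquad\int_0^\infty\rho(u)e^{-u/p}du=p\int_0^\infty G(t)^{1/p}dt=\infty.\tag{3.8}$$

The construction has stages $g=1,2,\dots$. Stage $g$ uses the values of $\rho$ between two numbers $\lambda_g<\lambda_{g+1}$, where $\lambda_1:=0$. The index $g$ is omitted from most of its parameters. Again there are four steps.

*In the first step* we choose the parameters, given $\lambda_g$. If $\kappa=1$, put $\alpha:=0$ and $L_0:=0$. If $\kappa>1$, put $\alpha:=\lambda_g$ and $L_0:=\lceil2\lambda_g/h\rceil$.

By Lemma 3.1 and (3.8), there are an integer $L\ge1$ and a number $\Lambda>\lambda_g+1$ with

$$\Sigma:=\sum_{m<L}\gamma^mE\,\rho(\Gamma_m-1)I_{[\lambda_g+1<\Gamma_m\le\Lambda]}\ \ge\ g\gamma^{-L_0}.\tag{3.9}$$

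Choose $0<\eta\le1/(L+1)$, with also $\eta\le h/2$ if $\kappa>1$. Choose an integer $J$ with $J\eta>\lambda_g+h+\Lambda$. Set

$$\lambda_{g+1}:=\alpha+J\eta,\qquad K:=2^g(L+L_0),\qquad\delta_l:=(J+1)^{K-l}\quad(0\le l\le K).$$

Note that $\lambda_{g+1}>\lambda_g+1$. For $u\ge0$ define

$$j(u):=\min\{J,\lfloor(u-\alpha)^+/\eta\rfloor\},\qquad[u]:=\alpha+\eta j(u),\qquad r_g(u):=\rho([u])\,I_{\{\lambda_g<[u]<\lambda_{g+1}\}}.$$

Then $r_g(u)\le\rho(u)I_{\{\lambda_g<u<\lambda_{g+1}\}}$.

*In the second step* we define the chain and the partitions. A point of $\Omega$ is a sequence $\xi=(l_g,c_g,U_g)_{g\ge1}$. Under $\pi$:

- the *layer* $l_g$ is uniform on $\{1,\dots,K\}$;
- the *clock* $c_g$ is uniform on $\{0,\dots,2^g\delta_0-1\}$;
- all layers and clocks are independent of each other and of $(U_g)$;
- the $U_g$ are standard exponential. They are independent if $\kappa=1$. If $\kappa>1$, they are one and the same coordinate.

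The map $\Phi$ acts in each stage by

$$(l,c,U)\longmapsto\big(l-1,\ c-j(U+h)\,\delta_{l-1},\ U+h\big),\tag{3.10}$$

where the first two entries are reduced cyclically to their ranges. For fixed $U$ this permutes the pairs $(l,c)$. The exponential coordinates are unchanged if $\kappa=1$. If $\kappa>1$, the shift of the single exponential coordinate has density $\kappa I_{[h,\infty)}$ with respect to its original law. Hence $\pi\circ\Phi^{-1}\le\kappa\pi$.

Put $r(\xi):=\sup_gr_g(U_g)$. The intervals $(\lambda_g,\lambda_{g+1})$ are disjoint. A union bound and (3.8) therefore give $\pi[r>t]\le G(t)$. We redefine $r$ as zero on the null set where it is infinite.

For integers $0\le\tau\le(2^g+1)\delta_0$, let $\mathcal Q_{g,\tau}$ be generated by the triples $(l,c,j(U))$ of all earlier stages, together with the following quantities of stage $g$:

$$l,\qquad c,\qquad\min\big\{j(U),\ \lfloor(\tau-c)^+/\delta_l\rfloor\big\}.$$

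Thus, from time $c$ on, one further level of $j(U)$ is disclosed every $\delta_l$ time units. In lexicographic order these partitions form a nested sequence $(\mathcal Q_s)$. Their cells have positive measure, and $r$ is measurable with respect to the $\sigma$-algebra they generate.

*In the third step* we show that the clocks synchronize successive layers. Fix $g$ and $\tau$, and let $v\ge0$ be the aggregated value function of $\mathcal Q_{g,\tau}$. Call $\xi$ *timed* if its stage-$g$ coordinates satisfy

$$c\ge\delta_0-\delta_{l-1},\qquad c+j(U)\delta_l\le\tau<c+(j(U)+1)\delta_l.$$

We need two properties of a timed point $\xi$.

(i) *If $l\ge2$, then $\Phi\tilde\xi$ is timed for every $\tilde\xi$ in the cell of $\xi$.*

Indeed, $\tilde\xi$ has the same $l$ and $c$. Put $j':=j(\tilde U+h)$ and $c':=c-j'\delta_{l-1}$. Then

$$c'\ge\delta_0-(J+1)\delta_{l-1}=\delta_0-\delta_{l-2}\ge0,$$

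so no cyclic reduction occurs in (3.10). Moreover,

$$c'+j'\delta_{l-1}=c\le\tau<c+(J+1)\delta_l=c'+(j'+1)\delta_{l-1}.$$

(ii) *If $U\ge\alpha$, then the conditional law of $\tilde U$ on the cell of $\xi$ is that of $[U]+\theta_0$.*

Indeed, for a timed point $\lfloor(\tau-c)/\delta_l\rfloor=j(U)$, so stage $g$ discloses only that $j(\tilde U)\ge j(U)$. The earlier stages are independent of $\tilde U$ if $\kappa=1$. If $\kappa>1$, they disclose exactly that $\tilde U\ge\lambda_g=\alpha$. So the cell restricts $\tilde U$ to $[[U],\infty)$, and lack of memory gives (ii).

For $u\ge\alpha$ put $Y_0^u:=[u]+\theta_0$ and $Y_{m+1}^u:=[Y_m^u+h]+\theta_{m+1}$. Use (i), (ii) and $r\ge r_g$ in the equation for $v$. Induction on $l$ gives

$$v(\xi)\ge\sum_{m<l}\gamma^mE\,r_g(Y_m^U)\qquad\text{for timed }\xi\text{ with }U\ge\alpha.\tag{3.11}$$

*In the fourth step* we prove divergence. Let $\alpha\le u\le\lambda_g+h$ and $m<L$, and suppose $\lambda_g+1<\Gamma_m\le\Lambda$. All roundings leading to $[Y_m^u]$ then take place in $[\alpha,\lambda_{g+1})$, and each lowers its argument by less than $\eta$. Therefore

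$$\lambda_g<\Gamma_m-1\le u+\Gamma_m-(m+2)\eta\le[Y_m^u]\le u+\Gamma_m<\lambda_{g+1}.$$

It follows that $r_g(Y_m^u)\ge\rho(\Gamma_m-1)$. By (3.9) and (3.11),

$$v(\xi)\ge\Sigma\qquad\text{for timed }\xi\text{ with }l\ge L,\quad\alpha\le U\le\lambda_g+h.\tag{3.12}$$

For $\kappa>1$ we must also treat $U<\lambda_g$. We claim that, for every $i\ge0$,

$$v(\xi)\ge\gamma^i\Sigma\qquad\text{for timed }\xi\text{ with }l\ge L+i,\quad\lambda_g-ih/2\le U\le\lambda_g+h.\tag{3.13}$$

If $U\ge\lambda_g$, and in particular if $i=0$, this follows from (3.12). If $U<\lambda_g$, the earlier stages confine $\tilde U$ on the cell of $\xi$ to an interval of length at most $h/2$ below $\lambda_g$. By (i), every $\Phi\tilde\xi$ then satisfies the conditions of (3.13) for $i-1$. The claim follows by induction.

Now consider any $\xi$ whose stage-$g$ coordinates satisfy

$$l\ge L+L_0,\qquad c\ge\delta_0,\qquad U<\lambda_g.$$

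It is timed at $\tau=c+j(U)\delta_l$. By (3.12) if $\kappa=1$, and by (3.13) with $i=L_0$ if $\kappa>1$, the aggregated value of $\xi$ at that time is at least $\gamma^{L_0}\Sigma\ge g$.

The three conditions fail with total probability at most $2\cdot2^{-g}+e^{1-g}$. The Borel–Cantelli lemma gives $\limsup_sv_s=\infty$ mod $\pi$. □

PROOF OF THEOREM 2.3. We hide the chain of part b) in the state space so that the data disclose the partitions $\mathcal Q_s$ one at a time.

Let $\mathbb T:=\mathbb R/\mathbb Z$. There is a Borel isomorphism of $(\mathbb T^2)^{\mathbb N}$ onto $[0,1]^d$ which carries Haar measure to Lebesgue measure (Kechris (1995), Theorem 17.41). We fix one and regard $(\mathbb T^2)^{\mathbb N}$ as the state space.

*In the first step* we code the partitions by uniform variables. Take $\mathcal Q_0:=\{\Omega\}$. For each $A\in\mathcal Q_{s-1}$, cut $\mathbb T$ into arcs indexed by the cells $A'\in\mathcal Q_s$ contained in $A$, with lengths $\pi(A')/\pi(A)$.

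Let $\xi$ have law $\pi$. Given $\xi$, draw $W_1,W_2,\dots$ independently, with $W_s$ uniform on the arc belonging to the $\mathcal Q_s$-cell of $\xi$. Conditionally independently, draw $W_1',W_2',\dots$ in the same way from $\Phi\xi$. Then:

- $(W_s)$ has Haar distribution on $\mathbb T^{\mathbb N}$, and the law of $(W_s')$ is at most $\kappa$ times Haar measure;
- $(W_1,\dots,W_s)$ determines the $\mathcal Q_s$-cell $A$ of $\xi$, and given these variables $\xi$ has law $\pi(\cdot\mid A)$.

*In the second step* we define the distributions. Let $H_s,H_s'$ be further independent uniform variables on $\mathbb T$, called addresses. Given integers $m_s$, let $\omega_s:\mathbb T\to\mathbb T$ be constant on each of $m_s$ fixed arcs of equal length. For $\omega=(\omega_s)$, let $\nu^\omega$ be the law of

$$X:=\big(H_s,\ W_s+\omega_s(H_s)\big)_{s\ge1},\qquad R:=r(\xi),\qquad X':=\big(H_s',\ W_s'+\omega_s(H_s')\big)_{s\ge1}.$$

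Let $\nu_s^\omega$ be the law obtained when the second components of $X$ and $X'$, at all indices $t>s$, are replaced by fresh independent uniform variables. It depends only on $\omega_1,\dots,\omega_s$.

The map $(H,W)\mapsto(H,W+\omega(H))$ preserves Haar measure. So under all these laws $X$ is uniform and (1.2) holds. The bound on the tail of $r$ gives (1.3). Thus all the laws belong to $\mathcal D(\kappa,G)$.

Under $\nu^\omega$, the state $X$ determines all cells of $\xi$, so $R$ is a function of $X$. Under $\nu_s^\omega$, it determines the $\mathcal Q_s$-cell of $\xi$ and carries no further information on $\xi$. Hence the value function of $\nu_s^\omega$ is $v_s$, evaluated at the cell decoded from $X$.

*In the third step* we choose the $m_s$. Make $\omega$ random, with all its values on the arcs independent and uniform. Let $X_0$ be a further copy of $X$, conditionally independent of the data given $\omega$, and let $\xi_0$ be its underlying point.

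Put $m_1:=1$ and $n_0:=0$, and suppose that $m_1,\dots,m_s$ are fixed. By hypothesis, $(V_n)$ is consistent in probability for every $\nu_s^\omega$. By dominated convergence there is $n_s>n_{s-1}$ such that the event

$$B_s:=\big[\,|V_{n_s}(X_0)-v_s(\xi_0)|>1\,\big]$$

has probability at most $2^{-s}$ when sampling is from $\nu_s^\omega$ and we average over $\omega_1,\dots,\omega_s$. Put

$$m_{s+1}:=2^{s+1}(2n_s+1)^2.$$

*In the fourth step* we sample from $\nu^\omega$, with $\omega$ random. At each index $t>s$, the first $n_s$ transitions and $X_0$ contain $2n_s+1$ addresses. The probability that, for some $t>s$, two of them lie in the same one of the $m_t$ arcs is at most

$$\sum_{t>s}\frac{(2n_s+1)^2}{m_t}\le2^{-s}.$$

Outside this event, condition on all addresses, all underlying points, all variables $W,W'$, and $\omega_1,\dots,\omega_s$. The values of $\omega_t$, $t>s$, that occur are then independent and uniform. So are the corresponding second components of the observed states, exactly as under $\nu_s^\omega$.

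Consequently $P(B_s)\le2^{1-s}$. By the Borel–Cantelli lemma, a.s.

$$|V_{n_s}(X_0)-v_s(\xi_0)|\le1\quad\text{for all large }s.$$

Part b) of the proposition gives $\limsup_nV_n(X_0)=\infty$ a.s. By Fubini's theorem, $\nu^\omega$ has the asserted property for almost every $\omega$. □

PROOF OF THEOREM 2.1 AND THE COROLLARY. Sufficiency of (2.1) is Theorem 2.2 with one action. If (2.1) fails, a strongly pointwise consistent sequence would satisfy the hypothesis of Theorem 2.3. Its conclusion is then a contradiction, because $V$ is finite mod $\mu$.

If $E|R|^s<\infty$ with $s>p$, Markov's inequality gives the tail condition of Theorem 2.2. For $s\le p$, take $G(t)=1$ for $t<e$ and $G(t)=(t\ln t)^{-p}$ for $t\ge e$. Then (2.1) fails, while every member of $\mathcal D(\kappa,G)$ has $E|R|^p<\infty$. □

PROOF OF REMARK 2.1. Choose $k=k_n\to\infty$ with $|\mathcal P_k|\le n^{1/8}$ for large $n$, and clip the rewards at $\pm n^{1/8}$. Let $V_n$ solve the empirical version of (2.3) on $\mathcal P_k$, with value zero on empty cells. Then $|V_n|\le n^{1/8}/(1-\gamma)$.

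The map $\mathcal Bf:=E(R+\gamma f(X')\mid\mathcal P_k)$ contracts $L^1(\mu)$ by the factor $\gamma$. Hence

$$(1-\gamma)\|V_n-V\|_1\le\|V_n-\mathcal BV_n\|_1+\|E(V\mid\mathcal P_k)-V\|_1.$$

The last term tends to zero. Compare empirical and true means on the $|\mathcal P_k|^2$ pairs of cells, using the Cauchy–Schwarz inequality. This gives

$$E\|V_n-\mathcal BV_n\|_1\le E|R|I_{[|R|>n^{1/8}]}+O\big(n^{1/8}|\mathcal P_k|n^{-1/2}\big)\to0.\qquad\square$$

PROOF OF REMARK 2.2. Put $\gamma':=1-1/s<\gamma$ and $\varepsilon:=1-\gamma'/\gamma$. Apply part b) of the proposition with discount factor $\gamma'$ and with $G(t)=(t\ln t)^{-s}$ for $t\ge e$, $G(t)=1$ otherwise. The reward has a finite moment of order $s$.

With probability $\varepsilon$, replace the successor $\Phi\xi$ by an independent draw from $\pi$. For any of the partitions $\mathcal Q$, the new aggregated value function with discount factor $\gamma$ satisfies

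$$v\ge E_\pi(r+\gamma'v\circ\Phi\mid\mathcal Q).$$

It therefore dominates the old one, and divergence persists. The proof of Theorem 2.3 applies unchanged to this random successor. All distributions used in it now satisfy $P(X'\in\cdot\mid X)\ge\varepsilon\mu$. □

## References

Algoet, P. and Györfi, L. (1999). Strong universal pointwise consistency of some regression function estimates, *J. Multivariate Anal.*, **71**, 125–144.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*, Academic Press, Boston.

Blackwell, D. and Dubins, L. E. (1963). A converse to the dominated convergence theorem, *Illinois J. Math.*, **7**, 508–514.

Burkholder, D. L. (1962). Successive conditional expectations of an integrable function, *Ann. Math. Statist.*, **33**, 887–893.

Cayci, S. and Eryilmaz, A. (2023). Provably robust temporal difference learning for heavy-tailed rewards, *Advances in Neural Information Processing Systems*, **36**.

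Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, *IEEE Trans. Pattern Anal. Machine Intelligence*, **4**, 154–157.

Kara, A. D., Saldi, N. and Yüksel, S. (2023). Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity, *J. Mach. Learn. Res.*, **24**; arXiv:2111.06781.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*, Springer, New York.

Munos, R. and Szepesvári, Cs. (2008). Finite-time bounds for fitted value iteration, *J. Mach. Learn. Res.*, **9**, 815–857.

Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes, *Ann. Statist.*, **27**, 262–273.

Ormoneit, D. and Sen, Ś. (2002). Kernel-based reinforcement learning, *Machine Learning*, **49**, 161–178.

Shah, D. and Xie, Q. (2018). Q-learning with nearest neighbors, *Advances in Neural Information Processing Systems*, **31**.

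Sinclair, S. R., Banerjee, S. and Yu, C. L. (2019). Adaptive discretization for episodic reinforcement learning in metric spaces, *Proc. ACM Meas. Anal. Comput. Syst.*, **3**; arXiv:1910.08151.

Stein, E. M. (1961). On limits of sequences of operators, *Ann. of Math.*, **74**, 140–170.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences, *Machine Learning*, **3**, 9–44.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning, *Machine Learning*, **16**, 185–202.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation, *IEEE Trans. Automat. Control*, **42**, 674–690.

Walk, H. (2001). Strong universal pointwise consistency of recursive regression estimates, *Ann. Inst. Statist. Math.*, **53**, 691–707.

Walk, H. (2008). A universal strong law of large numbers for conditional expectations via nearest neighbors, *J. Multivariate Anal.*, **99**, 1035–1050.

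Watkins, C. J. C. H. and Dayan, P. (1992). Q-learning, *Machine Learning*, **8**, 279–292.
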